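# An Approximation Scheme for Assortment Planning with Independent Random Concave Utilities

Claude

*Autonomous unpublished manuscript*

We study assortment planning for customers who divide a purchase capacity among products with independent random concave utilities. The leading example is the multiple discrete-continuous extreme value (MDCEV) model, whose deterministic version is a marginal distribution model (MDM). Under a regularity condition on the outside option, we give a randomized algorithm whose expected profit is at least $1-\eta$ times the optimum. It allows a shelf-space constraint and a finite price menu for each product, and it only evaluates marginal distributions. For fixed $\eta$, the running time is quasi-polynomial in general and polynomial when a combinatorial dimension of the demand curves is bounded. This gives a polynomial-time approximation scheme for MDCEV with independent tastes, provided the taste for the outside option is log-concave. It also gives one for item pricing to a $k$-demand buyer with independent, finitely supported values. Neither restriction can simply be removed. With unbounded dimension, no polynomial-time algorithm has a constant ratio above $e/(e+1)$ under the almost-exponential time hypothesis. Without the condition on the outside option, the problem is as hard to approximate as maximum independent set.

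*Key words*: assortment optimization, multiple discrete-continuous extreme value model, marginal distribution model, multi-purchase choice, item pricing, approximation scheme

## 1. Introduction

A shopper often spreads a budget over several products, tires of each as she buys more of it, and differs from the next shopper in ways the retailer cannot observe. The MDCEV model (Bhat 2005, 2008; see also Kim et al. 2002) captures this by giving each product a concave utility multiplied by an independent random taste. The model is widely estimated. Yet we know of no approximation scheme for the assortment problem of a retailer who has estimated it.

The closest guarantees each omit one of the model's two ingredients. Zhang et al. (2021) omit the random tastes, which leaves the multiple-discrete-choice (MDC) model. Sun, Ahipasaoglu and Li (2020), our starting point, show that MDC is an MDM. For MDMs they prove that the best profit-nested assortment earns half of the optimum, and they give a $(1-\eta)$-approximation. Bowers et al. (2025) keep arbitrary independent tastes but let the customer buy only one unit.

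Combining the ingredients changes the problem. In an MDM, one number, the outside share, determines what every offered product sells. With a single purchase, a choice probability is an integral of a product of distribution functions. With both ingredients, the customer stops when a *sum of independent random demand curves* reaches her capacity. Quantities cannot safely be rounded, because a tiny leftover capacity may carry most of the profit. We address four questions.

1. **Generality.** Is there one model that covers these cases?

   *Section 3 defines the independent concave utility model, a regularity condition on its outside option (Assumption 2), and a dimension $d$. MDMs with continuous marginals satisfy the condition with $d=0$. MDCEV satisfies it with $d\le 11$ when the outside taste is log-concave, whatever the distributions of the other independent tastes.*

2. **Profit-nested assortments.** Does the factor $1/2$ extend to this model?

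   *No. Proposition 2 gives instances with $Q$ products in which every profit-nested assortment earns an $O(1/Q)$ fraction of the optimum.*

3. **Approximation scheme.** Can one still get arbitrarily close to the optimum?

   *Yes, under Assumption 2. Theorem 1 gives a randomized scheme that is polynomial for bounded $d$ and quasi-polynomial for every $d$. Its corollaries cover MDCEV and item pricing for a $k$-demand buyer with independent, finitely supported values.*

4. **Limits.** Are the two restrictions needed?

   *Theorem 2 excludes a polynomial-time scheme for unbounded $d$, under the almost-exponential time hypothesis. Theorem 3 shows that without Assumption 2 it is NP-hard to approximate within a factor $Q^{1-\beta}$, for every $\beta>0$.*

Section 2 reviews earlier work and Section 3 introduces the model. Section 4 presents the algorithm, Section 5 the hardness results, and Section 6 concludes. Proofs are in the appendix.

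## 2. Literature Review

### 2.1. Product Assortment Problems

The MDM is due to Natarajan et al. (2009). The algorithm of Sun et al. (2020), like that of Zhang et al. (2021), enumerates the outside share and solves one knapsack problem for each value.

Bai et al. (2024) give polynomial-time approximation schemes (PTASs) for customers with i.i.d. Gumbel noise who buy one unit each of a random number of products. They allow more general distributions for that number than we do. Abdallah et al. (2026) treat more general noise and prove asymptotic optimality as the number of items grows.

Bowers et al. (2025) give a deterministic PTAS for single-purchase assortment optimization and unit-demand pricing with independent, finitely supported utilities. They name models with constraints or multi-item purchases as a direction for future work.

| source | purchases | random tastes | guarantee |
|---|---|---|---|
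| Sun et al. (2020) | divisible, concave utility | none | $1/2$; $1-\eta$ in time depending on a Lipschitz constant |
| Bai et al. (2024) | several single units | i.i.d. Gumbel | PTAS |
| Bowers et al. (2025) | one unit | independent | PTAS |
| This paper, under Assumption 2 | divisible or discrete, concave utility | independent | randomized PTAS for bounded $d$; quasi-polynomial otherwise |

**Table 1** Worst-case guarantees for assortment problems with separable utilities.

### 2.2. Techniques

We borrow several ideas. Lemma 2 is a multi-unit counterpart of the utility alignment bound of Bowers et al. (2025), and our blocks resemble their quantile bins. Compound Poisson approximation (Le Cam 1960) was applied to stochastic knapsack problems by Li and Yuan (2013), with a relaxed capacity. De (2018) avoids that relaxation for several classes of distributions. Guessing a small sample of an optimal solution and then solving a linear program goes back to Arora et al. (1999).

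The step specific to our problem is in Lemma 5. It controls the leftover capacity at every marginal utility simultaneously, without relaxing the capacity, using a number of scales that depends only on $\eta$.

## 3. The Model and Its Relations to Other Choice Models

### 3.1. Independent Concave Utilities

The products are $\mathcal Q=\{1,\dots,Q\}$, and $0$ is the outside option. Offered $S\subseteq\mathcal Q$, a customer maximizes $\sum_{j\in S\cup\{0\}}U_j(y_j)$ over quantities $y_j\ge0$ that sum to one. Each $U_j$ is random and concave.

She solves this problem greedily, so only the order of the marginal utilities matters. We record that order by *rank functions* $T_j:[0,1)\to[-\infty,+\infty]$, for example $T_j=-U_j'$ or $T_j=-\log U_j'$. They are random, non-decreasing and right-continuous, and units of lower rank are bought first. Rank $+\infty$ marks units that are never wanted. Rank $-\infty$ for the outside option marks capacity committed elsewhere.

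**Assumption 1** *(a) $T_0,\dots,T_Q$ are independent. (b) $T_0<+\infty$, and $T_j(y)>-\infty$ for $j\in\mathcal Q$ and $y>0$. (c) There are no ties: for $i\neq j$, the set $\{(y,y'):T_i(y)=T_j(y')<+\infty\}$ almost surely has measure zero.*

The *demand curve* $X_j(t)$ is the length of $\{y:T_j(y)<t\}$. Write
$$X_A=\sum_{i\in A}X_i,\qquad D_j(t,y)=\Pr(X_j(t)>y),\qquad B(t)=1-X_0(t).$$
For $y<1$ we have $D_j(t,y)=\Pr(T_j(y)<t)$. Unit $y$ of product $j$ is bought when the units ahead of it leave room. Hence the expected sales of $j\in S$ are
$$x_{j,S}=\int_0^1\Pr\Big(y+X_{S\setminus j}(T_j(y))<B(T_j(y))\Big)\,dy.\tag{1}$$

### 3.2. The Outside Option and the Dimension

Let $a(t)=\Pr(B(t)>0)$. For $b\ge0$ let $H_t(b)=\Pr(B(t)>b\mid B(t)>0)$, with $H_t\equiv0$ if $a(t)=0$.

**Assumption 2** *For all $b,b'\ge0$: (a) $H_t(b+b')\le H_t(b)H_t(b')$ for every $t$; (b) $H_t(b)$ is non-increasing in $t$.*

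Part (a) is the "new better than used" property of the capacity that the outside option leaves, given that it leaves some. The assumption places no restriction on the products.

**Definition 1** *A set $J\subseteq\mathcal Q$ is shattered if there are numbers $r_j\in(0,1)$ with the following property. For each $J'\subseteq J$, some $(t,y)\in\mathbb R\times[0,\infty)$ satisfies $D_j(t,y)<1$ for all $j\in J$ and $J'=\{j\in J:D_j(t,y)>r_j\}$. The dimension $d$ is the largest size of a shattered set.*

This is a variant of the pseudo-dimension.

### 3.3. Special Cases

**Proposition 1** *The following models satisfy Assumptions 1 and 2.*

*(a) Any MDM with continuous marginals $F_j$, where $T_j(y)=-v_j-F_j^{-1}(1-y)$. Here $d=0$.*

*(b) Any model with*
$$T_j(y)=\begin{cases}\alpha_j\log(y+\gamma_j)-v_j-\xi_j,&y<\ell_j,\\+\infty,&y\ge\ell_j,\end{cases}\tag{2}$$
*where $\alpha_j,\gamma_j\ge0$, $\ell_0=1$, $0\log0=0$, and the real random variables $\xi_j$ are independent. We require that $\alpha_0=0$ or that $\xi_0$ has a log-concave distribution function. We also require $\Pr(v_i+\xi_i=v_j+\xi_j)=0$ for distinct $i,j$ with $\alpha_i=\alpha_j=0$. Here $d\le11$.*

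*(c) The model in (b) with all $\alpha_j=0$ and $\ell_j=1/\kappa$ for $j\in\mathcal Q$, modified so that the customer buys at most $\tilde\kappa$ products. The variable $\tilde\kappa\in\{1,\dots,\kappa\}$ is independent of the tastes and satisfies $\Pr(\tilde\kappa>i+i')\le\Pr(\tilde\kappa>i)\Pr(\tilde\kappa>i')$ for integers $i,i'\ge0$. Again $d\le 11$.*

Appendix A.1 contains the proof.

The MDCEV utility is $\psi_je^{\xi_j}(y+\gamma_j)^{\sigma_j}$ with $0<\sigma_j\le1$ and Gumbel $\xi_j$. It has the form (2) with $\alpha_j=1-\sigma_j$, $v_j=\log(\psi_j\sigma_j)$ and $\ell_j=1$. Gumbel, normal and logistic distribution functions are log-concave, and the scales may differ across products. A fixed money budget is handled by letting $y_j$ be an expenditure share. Setting all $\alpha_j=0$ and $\ell_j=1$ gives single-purchase choice with arbitrary independent noise and no ties.

## 4. Product Assortment under Independent Concave Utilities

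Product $j$ has unit profit $p_j\ge0$ and takes shelf space $s_j\in[0,C]$. The set $\mathcal Q$ is partitioned into *groups*. The problem is
$$\Pi^*=\max\Big\{\Pi(S)=\sum_{j\in S}p_jx_{j,S}\ :\ \sum_{j\in S}s_j\le C,\ \ S\text{ contains at most one member of each group}\Big\}.\tag{P1}$$
Singleton groups and $s_j=0$ give the unconstrained problem. A group can also list one item at several prices. Its members are never offered together, so treating their utilities as independent changes nothing.

Define
$$\Phi_A(t,y)=\mathrm E\,H_t\big(y+X_A(t)\big),\qquad \nu_j(f)=p_j\int_0^1\mathrm E\big[a(T_j(y))\,f(T_j(y),y)\big]\,dy .$$
By (1) and independence,
$$\Pi(S)=\sum_{j\in S}\nu_j(\Phi_{S\setminus j}).\tag{3}$$
Call $f$ *monotone* if it takes values in $[0,1]$ and is non-increasing in both arguments. By Assumption 2(b), every $\Phi_A$ is monotone.

### 4.1. Failure of the Profit-Nested Heuristic

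An assortment is *profit-nested* if it has the form $\{j:p_j\ge\hat p\}$.

**Proposition 2** *For each $k\ge2$ there is an unconstrained instance with $2k$ products, satisfying Assumptions 1 and 2 and having $d\le1$, in which $\Pi^*\ge1-1/e$ and every profit-nested assortment earns at most $2/k$.*

Appendix A.2 gives the instance.

### 4.2. The Approximation Guarantee

The algorithm uses only the quantiles of $T_j(y)$ and $X_j(t)$ and the values $a(t)$ and $H_t(b)$. Each such evaluation, and each arithmetic operation, counts as one step. For MDCEV all of these quantities have closed forms.

The algorithm also takes a number $\underline x\in(0,1]$ with $\Pi^*\ge\underline x\max_jp_j$. Any positive lower bound on the stand-alone sales of a most profitable product will do. For MDCEV with i.i.d. Gumbel tastes, one can use $x_{j,\{j\}}\ge\frac12\Pr(T_j(\frac12)<T_0(\frac12))$, which is half of a binary logit probability. Put
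$$n=Q+1/\eta+\log(1/\underline x),\qquad \bar d=\min\{d+1,\log_2 n\}.$$
Any known upper bound may replace $d$.

**Theorem 1** *Under Assumptions 1 and 2, for every $\eta\in(0,1)$, Algorithm 1 returns a random feasible assortment for (P1) with expected profit at least $(1-\eta)\Pi^*$. It takes $n^{O(\bar d/\eta^{15})}$ steps.*

**Corollary 1** *For fixed $\eta$, the number of steps is polynomial in $n$ for every model in Proposition 1, including MDCEV. The guarantee and the polynomial bound extend to populations with a fixed number of segments, each following such a model.*

A *$k$-demand buyer* has values $w_i\ge0$. Facing prices $P_i$, she buys a set $A$ of at most $k$ items that maximizes $\sum_{i\in A}(w_i-P_i)$. As usual, ties favor the seller.

**Corollary 2** *Suppose the values are independent, with explicitly listed rational supports and probabilities. For fixed $\eta$, a randomized polynomial-time algorithm finds item prices whose expected revenue is at least $1-\eta$ times that of any item prices. The number $k$ is part of the input.*

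Appendices B.6 and B.7 prove the theorem and its corollaries.

### 4.3. The Algorithm

Set
$$\epsilon=\frac1{\lceil21/\eta\rceil},\quad\theta=1-\epsilon,\quad\delta=\epsilon^2,\quad L=\frac{32}{\epsilon^4},\quad M=\frac Q\delta,\quad K=\lceil C_0\bar d\,\rceil\frac{L^2}{\delta^2},$$
where $C_0$ is a sufficiently large absolute constant.

**Test points.** Let $\tau_j(y,q)=\inf\{t:\Pr(T_j(y)\le t)\ge q\}$ and $R=\lceil\epsilon^{-1}\log(2Q/(\epsilon\underline x))\rceil$. For $k,l\in\{1,\dots,R\}$, product $j$ has the *test point* $(t,y)=(\tau_j(\theta^k,\theta^l),\theta^k)$, with weight $p_j\epsilon^2\theta^{k+l}a(t)$. Discard points with $a(t)=0$.

Let $\hat\nu_j(f)$ be the weighted sum of $f$ over the test points of $j$. Let $\mathcal T\subset\mathbb R$ be the set of ranks $t$ of all test points.

**Lemma 1** *Let $f$ be monotone, let $c\in(0,1]$, and put $f^{[c]}(t,y)=f(t,cy)$. Then:*

*(a) $\nu_j(f)\ge c\,\nu_j(f^{[c]})$;*

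*(b) $\theta^2\nu_j(f)-\epsilon\Pi^*/Q\le\hat\nu_j(f)\le\nu_j(f)$;*

*(c) $D_j(t,y)\le1-\epsilon$ at every test point $(t,y)$ of $j$.*

The next lemma turns additive errors in probabilities into relative errors in profit. It is the only place where Assumption 2(a) is used.

**Lemma 2** *If $S$ is optimal and $\beta>0$, then $\sum_{j\in S}\nu_j\big((\Phi_{S\setminus j}-\beta)^+\big)\ge(1-4\sqrt\beta)\,\Pi^*$.*

**Finitely many curves.** For $r=1,\dots,M$ let $g_{j,r}(t)=\min\{x\ge0:D_j(t,x)\le r/M\}$. These curves are non-decreasing, $g_{j,M}\equiv0$, and
$$g_{j,r}(t)>x\iff D_j(t,x)>r/M.\tag{4}$$
Let $\tilde X_j=g_{j,r}$ with $r$ uniform, independently across $j$. Define $\tilde D_j$ and $\tilde\Phi_A$ from these curves. By (4), $D_j-1/M\le\tilde D_j\le D_j$. Since $H_t$ is non-increasing with values in $[0,1]$, replacing one $X_j$ at a time gives
$$\Phi_A\le\tilde\Phi_A\le\Phi_A+\delta.\tag{5}$$

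**Sketches.** We split each demand at a level $\rho$. The parts below $\rho$ will have a concentrated sum, so only their mean matters. The parts above $\rho$ will be rare, except for a few products, so a small sample can stand in for them. A *sketch* consists of the following data.

1. A set $G\subseteq\mathcal Q$ with $|G|\le3L^2/\epsilon^5$, and a level $\bar s\in\{0,s_1,\dots,s_Q\}$, such that $C':=C-\sum_{i\in G}(s_i-\bar s)^+\ge L\bar s$.
2. A partition of $\mathcal T$ into at most $2/\epsilon^3$ *blocks* of consecutive points. The largest point of block $I$ is $t_I$.
3. For each block, a level $\rho$ among the values $g_{j,r}(t_I)$, a number $\mu\in\{L\rho,(L+1)\rho,\dots,(L+Q)\rho\}$, and a non-decreasing function $u:I\to\{0,h,2h,\dots,2\mu\}$, where $h=\epsilon\mu/4$.
4. For each block, a list $\hat g_1,\dots,\hat g_K$ of curves $g_{j,r}$, with repetitions allowed.

Whenever $t\in\mathcal T$ appears, $\rho,\mu,h$ and $\hat g_k$ refer to its block. Define
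$$V_A(t)=\sum_{i\in A}\min\{\tilde X_i(t),\rho\},\qquad J_A(t)=\sum_{i\in A}(\tilde X_i(t)-\rho)^+,\qquad m_i(t)=\mathrm E\min\{\tilde X_i(t),\rho\}.$$
Let $\chi_1,\dots,\chi_K$ be Bernoulli$(L/K)$ variables, independent of each other and of everything else. Put
$$\hat J(t)=\sum_{k=1}^K\chi_k(\hat g_k(t)-\rho)^+,\qquad\Lambda(t,x)=\frac LK\,\#\{k:\hat g_k(t)>x\}.$$
The sketch assigns product $j$ the value $c_j=\hat\nu_j\big((\varphi_j-7\delta)^+\big)$, where
$$\varphi_j(t,y)=\mathrm E\,H_t\Big(\theta\big(y+u(t)\big)+h+J_{G\setminus j}(t)+\hat J(t)\Big).$$

Product $i$ is *admissible* if $i\in G$, or if $s_i\le\bar s$ and $\tilde D_i(t_I,\rho)\le\delta/L$ for every block $I$. The sketch defines the following packing linear program, in which $z_i\ge0$, and $z_i=0$ unless $i$ is admissible:
$$\begin{aligned}\max\quad&\sum_jc_jz_j\\
\text{s.t.}\quad&\sum_im_i(t)z_i\le u(t)&&t\in\mathcal T,\\
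&\sum_{i\notin G}\tilde D_i(t,x)z_i\le\Lambda(t,x)+\delta&&t\in\mathcal T,\ x\ge\rho,\\
&\sum_i\min\{s_i,\bar s\}z_i\le C',\\
&\sum_{i\in\Gamma}z_i\le1&&\text{for each group }\Gamma.\end{aligned}\tag{P2}$$
Both sides of the second constraint are step functions of $x$. It therefore suffices to impose it at $\rho$ and at the values $g_{j,r}(t)\ge\rho$.

**Algorithm 1** Approximation scheme for (P1)

1. For each sketch, solve (P2) to within a factor $\theta$.
2. Keep the solution $z$ of greatest value.
3. Independently in each group, pick product $i$ with probability $\theta z_i$, and nothing with the remaining probability.
4. Return the picked set if it fits on the shelf, and the empty set otherwise.

Three lemmas complete the analysis. The first compares sums of rare demands.

**Lemma 3** *Let $(Y_i)$ and $(Y'_k)$ be two finite families of independent nonnegative random variables. Let $\beta\ge0$ and suppose $\sum_i\Pr(Y_i>x)\le\sum_k\Pr(Y'_k>x)+\beta$ for all $x\ge0$. Then, for every non-increasing $f:[0,\infty)\to[0,1]$,*
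$$\mathrm Ef\Big(\sum_iY_i\Big)\ge\mathrm Ef\Big(\sum_kY'_k\Big)-\beta-\sum_i\Pr(Y_i>0)^2-\sum_k\Pr(Y'_k>0)^2.$$

**Lemma 4** *For every sketch and every feasible solution $z$ of (P2), Steps 3 and 4 give expected profit at least $\theta^2\sum_jc_jz_j$.*

**Lemma 5** *For some sketch, the optimal value of (P2) is at least $(1-18\epsilon)\Pi^*$.*

Appendices B.1–B.5 prove Lemmas 1–5. The idea behind Lemma 5 is as follows. We choose the blocks so that a customer with capacity left at rank $t$ usually still has some at $t_I$. If the mean of $V_S(t)$ is already comparable to $\mu$, dropping an $\epsilon$ fraction of the products frees capacity of order $\epsilon\mu$. If it is not, demand of order $\mu$ has yet to arrive by $t_I$, so her leftover capacity at $t$ is of order $\mu$ or more. Either way an error of order $\epsilon\mu$ is harmless, and one scale serves the whole block.

## 5. Limits of Approximation

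The almost-exponential time hypothesis (Almost-ETH) states that for no $\gamma>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\gamma}})$. The instances below are unconstrained, and their rank functions are explicitly listed step functions.

**Theorem 2** *Assume Almost-ETH and fix $\beta>0$. No deterministic polynomial-time algorithm achieves the ratio $e/(e+1)+\beta$ on all instances satisfying Assumptions 1 and 2. The same holds for randomized algorithms if the hypothesis is assumed for them.*

**Theorem 3** *Fix $\beta>0$. For instances satisfying Assumptions 1 and 2(b), it is NP-hard to approximate (P1) within a factor $Q^{1-\beta}$. This holds even when only the outside option is random, so that $d=0$.*

Appendix C contains both proofs. The second adapts the reduction of Aouad et al. (2018) for ranking-based choice.

## 6. Conclusion

Satiation and independent random tastes can be handled together. Under a regular outside option, marginal distributions suffice to find a near-optimal assortment, and for MDCEV this takes polynomial time for each fixed accuracy. The exponent $\eta^{-15}$ is far too large for direct use, so the result establishes approximability without yet giving a practical method. We leave open whether MDCEV with i.i.d. Gumbel tastes admits a fully polynomial scheme, and what profit-nested assortments guarantee in that special case.

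# Appendix

## A. Proofs of the Propositions

### A.1. Proof of Proposition 1

(a) The MDM shares maximize $\sum_j\big(v_jy_j+\int_{1-y_j}^1F_j^{-1}(q)\,dq\big)$ over the simplex (Natarajan et al. 2009), which gives the stated ranks. They are deterministic and strictly increasing, so Assumption 1 holds. The function $H_t(b)=\mathbf 1\{b<B(t)\}$ satisfies Assumption 2. Each $D_j$ takes only the values $0$ and $1$, so $d=0$.

(b) Below its limit, each rank function is strictly increasing or constant. Assumption 1 therefore follows from the stated conditions. If $\alpha_0=0$, then $B(t)\in\{0,1\}$ and Assumption 2 is immediate.

Otherwise put $g(y)=\alpha_0\log(y+\gamma_0)-v_0$ and $F(c)=\Pr(\xi_0<c)$. For $b\in[0,1)$ and $a(t)>0$,
$$\log H_t(b)=\log F\big(g(1-b)-t\big)-\log F\big(g(1)-t\big).$$
Here $\log F$ is concave and non-decreasing, and $g$ is concave. So $\log H_t$ is concave in $b$ and vanishes at $0$, hence is subadditive. Together with $H_t(b)=0$ for $b\ge1$, this gives Assumption 2(a). Concavity of $\log F$ also makes the displayed difference non-increasing in $t$, which gives 2(b).

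Now suppose that twelve products are shattered, with thresholds $r_j$. Let
$$e_j(y)=\alpha_j\log(y+\gamma_j)-v_j-\min\{c:\Pr(\xi_j>c)\le r_j\}.$$
For $y<1$, we have $D_j(t,y)>r_j$ exactly when $y<\ell_j$ and $e_j(y)<t$. The derivative of $e_i-e_j$ has an affine numerator. Thus $e_i-e_j$ is constant on $(0,1)$ or has at most two zeros there.

These zeros, the limits $\ell_j$ and the point $0$ number at most $132+12+1=145$. They split $[0,1)$ into at most $290$ points and open intervals. On each piece, the order of the $e_j$ and the set $\{j:y<\ell_j\}$ are fixed, so at most $12$ nonempty subsets occur. Values $y\ge1$ give only the empty subset. Since $290\cdot12+1<2^{12}$, we have a contradiction.

(c) Set $T_0(y)=-\infty$ for $y<1-\tilde\kappa/\kappa$. Then $H_t(b)=\Pr(\tilde\kappa>\lfloor\kappa b\rfloor)$ whenever $a(t)>0$. Assumption 2 follows because the floor function is superadditive. The dimension does not involve $T_0$. ■

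### A.2. Proof of Proposition 2

All ranks are constant in $y$. The outside option has rank $3i-1$ with probability $k^{1-i}(1-1/k)$, for $i\ge1$. For $i=1,\dots,k$ there are two products of profit $k^{i-1}$. Product $i$ has rank $3i-2$ with probability $1/k$ and rank $+\infty$ otherwise. Product $i'$ always has rank $3i$.

Assumption 2 holds because $B(t)\in\{0,1\}$. The subsets in Definition 1 form a chain, so $d\le1$.

Offering $\{1,\dots,k\}$ earns $\sum_{i=1}^k\frac1k(1-\frac1k)^{i-1}\ge1-1/e$. In a profit-nested assortment with smallest index $i$, only $i$ and $i'$ can sell. Each sells with probability at most $k^{-i}$, so the profit is at most $2/k$. ■

## B. Proofs for the Approximation Scheme

### B.1. Proof of Lemma 1

(a) Restrict the integral defining $\nu_j(f)$ to $[0,c]$ and rescale. This gives
$$\nu_j(f)\ge c\,p_j\int_0^1\mathrm E\big[a(T_j(cy))f(T_j(cy),cy)\big]dy.$$
Now use $T_j(cy)\le T_j(y)$ and the fact that $a$ and $f$ are non-increasing in the rank.

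(b) Put $F(y,q)=a(\tau_j(y,q))\,f(\tau_j(y,q),y)$. Then $F$ is monotone and $\nu_j(f)=p_j\iint_{[0,1]^2}F$. The rectangle $[\theta^{k+1},\theta^k]\times[\theta^{l+1},\theta^l]$ has area $\epsilon^2\theta^{k+l}$, and on it $F\ge F(\theta^k,\theta^l)$. Summing gives $\hat\nu_j(f)\le\nu_j(f)$.

The rectangle $[\theta^k,\theta^{k-1}]\times[\theta^l,\theta^{l-1}]$ has area $\epsilon^2\theta^{k+l-2}$, and on it $F\le F(\theta^k,\theta^l)$. These rectangles cover the unit square except for an area of at most $2\theta^R\le\epsilon\underline x/Q$. Since $p_j\underline x\le\Pi^*$, the lower bound follows.

(c) We have $\Pr(T_j(y)<\tau_j(y,q))\le q$, and $q=\theta^l\le1-\epsilon$. ■

### B.2. Proof of Lemma 2

Let $A$ be a uniformly random subset of $S$. It is feasible. Given $j\in A$, the sets $A\setminus j$ and $S\setminus A$ partition $S\setminus j$ and have the same distribution. Assumption 2(a) and independence give
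$$\Phi_{S\setminus j}(t,y)\le\Phi_{A\setminus j}(t,y/2)\,\Phi_{S\setminus A}(t,y/2).$$
By the AM–GM inequality, $\mathrm E[\Phi_{A\setminus j}(t,y/2)\mid j\in A]\ge\sqrt{\Phi_{S\setminus j}(t,y)}$. Then (3) and Lemma 1(a) with $c=1/2$ yield
$$\Pi^*\ge\mathrm E\,\Pi(A)\ge\frac14\sum_{j\in S}\nu_j\big(\sqrt{\Phi_{S\setminus j}}\big).$$
Finally, $(\Phi-\beta)^+=\Phi-\min\{\Phi,\beta\}\ge\Phi-\sqrt\beta\sqrt\Phi$. ■

### B.3. Proof of Lemma 3

A Bernoulli$(\pi)$ variable and a Poisson$(\pi)$ variable are within total variation distance $\pi^2$. Replace each $Y_i$ by the sum of a Poisson$(\Pr(Y_i>0))$ number of independent draws from the law of $Y_i$ given $Y_i>0$. Do the same for each $Y'_k$. This costs at most the two sums of squares.

Let $\Psi(x)=\sum_i\Pr(Y_i>x)$ and $\Psi^{-1}(s)=\min\{x\ge0:\Psi(x)\le s\}$ for $s>0$. Define $\Psi'$ and $\Psi'^{-1}$ from the $Y'_k$ in the same way. Let $\mathcal N$ be a unit-rate Poisson process on $(0,\infty)$. The two compound Poisson sums are distributed as
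$$\sum_{s\in\mathcal N}\Psi^{-1}(s)\qquad\text{and}\qquad\sum_{s\in\mathcal N,\ s>\beta}\Psi'^{-1}(s-\beta).$$
The hypothesis gives $\Psi^{-1}(s)\le\Psi'^{-1}(s-\beta)$ for $s>\beta$. So the first sum is at most the second unless $\mathcal N$ meets $(0,\beta]$, which has probability at most $\beta$. ■

### B.4. Proof of Lemma 4

We use one concentration bound here and in B.5. Let $V$ be a sum of independent variables in $[0,\rho]$ with $\mathrm EV\le2\mu$. Its variance is at most $2\rho\mu$. For $\rho>0$ we have $2\rho\mu/h^2\le32/(\epsilon^2L)=\delta$, so Chebyshev's inequality gives
$$\Pr(|V-\mathrm EV|>h)\le\delta.\tag{6}$$
For $\rho=0$ we have $V=0$, and (6) is trivial.

Fix $j$ with $z_j>0$. Let $A$ be the set picked from the groups other than that of $j$. Take it to be independent of all demand curves. Let $\mathcal F$ be the event that $A\cup\{j\}$ fits on the shelf. By (3) and Lemma 1(a,b), the expected profit from $j$ is
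$$\theta z_j\,\mathrm E\big[\mathbf 1_{\mathcal F}\,\nu_j(\Phi_A)\big]\ \ge\ \theta^2z_j\,\mathrm E\big[\mathbf 1_{\mathcal F}\,\hat\nu_j(\Phi_A^{[\theta]})\big].$$
It suffices to prove, at each test point $(t,y)$ of $j$, that
$$\mathrm E\big[\mathbf 1_{\mathcal F}\,\Phi_A(t,\theta y)\big]\ge\varphi_j(t,y)-7\delta.\tag{7}$$

*Shelf space.* Let $Y=\sum_{i\in A}\min\{s_i,\bar s\}$. Admissible products outside $G$ have size at most $\bar s$. So $A\cup\{j\}$ takes space at most $(C-C')+\bar s+Y$. If $\bar s=0$, it always fits.

Otherwise $\mathrm EY\le\theta C'$, $\operatorname{Var}Y\le\bar sC'$ and $\bar s\le C'/L\le\epsilon C'/2$. Failure to fit requires $Y-\mathrm EY>\epsilon C'/2$. By Chebyshev's inequality this has probability at most $4/(\epsilon^2L)\le\delta$.

*Demand below $\rho$.* The variable $V_A(t)$ is a sum over groups of independent variables in $[0,\rho]$. Its mean is at most $\theta u(t)\le2\mu$. By (6), $V_A(t)\le\theta u(t)+h$ except with probability $\delta$. Also $J_A\le J_{G\setminus j}+J_{A\setminus G}$. Combining these facts with the shelf bound and (5), the left side of (7) is at least
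$$\mathrm E\,H_t\Big(\theta\big(y+u(t)\big)+h+J_{G\setminus j}(t)+J_{A\setminus G}(t)\Big)-3\delta.$$

*Demand above $\rho$.* The variable $J_{A\setminus G}(t)$ is independent of $J_{G\setminus j}(t)$ and is a sum of independent terms, one per group. By (P2), the probabilities that these terms exceed $x\ge0$ sum to at most $\Lambda(t,\rho+x)+\delta\le L+\delta$. By admissibility, each term is positive with probability at most $\delta/L$. So the squares of these last probabilities sum to at most $2\delta$.

For the terms of $\hat J(t)$, the tail probabilities sum to $\Lambda(t,\rho+x)$, and the squares sum to at most $L^2/K\le\delta$. Apply Lemma 3 conditionally on $J_{G\setminus j}(t)$. It replaces $J_{A\setminus G}(t)$ by $\hat J(t)$ at a cost of at most $\delta+2\delta+\delta$. This proves (7). ■

### B.5. Proof of Lemma 5

We use the following sampling theorem (Li et al. 2001). Suppose a family of subsets of a finite set $\Omega$ has VC dimension at most $d'$, and $K\ge C_1(d'+1)/\beta^2$, where $C_1$ is an absolute constant. Then some list of $K$ elements of $\Omega$ estimates the relative size of every set in the family to within $\beta$.

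Let $S$ be optimal. For $t\in\mathcal T$ put $\tilde B(t)=\min\{b\ge0:H_t(b)\le U\}$, where $U$ is uniform on $(0,1)$ and independent of everything else. Then $\Pr(\tilde B(t)>b)=H_t(b)$, and $\tilde B$ is non-increasing by Assumption 2(b). Hence
$$Z_A(t)=\tilde B(t)-\tilde X_A(t)$$
is non-increasing in $t$, and $\tilde\Phi_A(t,y)=\Pr(Z_A(t)>y)$.

**Step 1: blocks and scales.** Put two ranks in the same block when $\lfloor\Pr(Z_S(t)>0)/\epsilon^3\rfloor$ agrees at them. This gives at most $2/\epsilon^3$ blocks of consecutive points, and
$$\Pr\big(Z_S(t)>0\ge Z_S(t_I)\big)\le\epsilon^3\qquad(t\in I).\tag{8}$$

For block $I$, let $\rho=\min\{x\ge0:\sum_{i\in S}\tilde D_i(t_I,x)\le L\}$. This is one of the values $g_{j,r}(t_I)$, which include $0$. Write $m_S=\sum_{i\in S}m_i$.

If $\rho>0$, then $\sum_{i\in S}\Pr(\tilde X_i(t_I)\ge\rho)>L$, so $L\rho<m_S(t_I)\le Q\rho$. Let $\mu$ be $m_S(t_I)$ rounded down to a multiple of $\rho$. Let $u(t)$ be $m_S(t)$ rounded up to a multiple of $h$. If $\rho=0$, set $\mu=0$ and $u\equiv0$. In both cases $u$ is non-decreasing, $u\le2\mu$, and
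$$\rho\le h,\qquad\mu\le m_S(t_I)\le2\mu,\qquad u(t)-h\le m_S(t)\le u(t).\tag{9}$$

**Step 2: the set $G$.** Let $\bar s$ be the $L$-th largest size in $S$, or $0$ if $|S|<L$. Let $G$ consist of those $i\in S$ with $s_i>\bar s$ or with $\tilde D_i(t_I,\rho)>\delta/L$ for some block.

The first condition contributes fewer than $L$ products, and each block at most $L^2/\delta$. So $|G|\le3L^2/\epsilon^5$. Every member of $S$ is admissible. Since $S$ fits on the shelf, $C'\ge\sum_{i\in S}\min\{s_i,\bar s\}\ge L\bar s$.

**Step 3: the lists.** Fix a block $I$. Let $\Omega$ be the set of pairs $(i,r)$ with $i\in S\setminus G$ and $g_{i,r}(t_I)>\rho$. By the choice of $\rho$, $|\Omega|\le LM$. Pad $\Omega$ with copies of the zero curve until it has exactly $LM$ elements.

For $t\in I$ and $x\ge\rho$, consider the set $\{\omega\in\Omega:g_\omega(t)>x\}$. Its size is $M\sum_{i\in S\setminus G}\tilde D_i(t,x)$.

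A subset of $\Omega$ that is shattered by these sets, in the VC sense, contains no padding. It has at most one curve from each product, since the curves of one product are ordered. Moreover $D_i(t,x)\le\delta/L+1/M<1$ for all $i\in S\setminus G$, $t\in I$ and $x\ge\rho$. By (4), its products are shattered in the sense of Definition 1. So the VC dimension is at most $d$.

There are also at most $|\mathcal T|(QM+1)=n^{O(1)}$ distinct sets, so the VC dimension is $O(\bar d)$. The sampling theorem with $\beta=\delta/L$ now gives a list $\hat g_1,\dots,\hat g_K$ with
$$\Big|\Lambda(t,x)-\sum_{i\in S\setminus G}\tilde D_i(t,x)\Big|\le\delta\qquad(t\in I,\ x\ge\rho).\tag{10}$$
This completes the sketch. By (9), (10) and Step 2, the indicator vector of $S$ is feasible for (P2).

**Step 4: leftover capacity.** Fix $j\in S$ and a test point $(t,y)$ of $j$, with $t\in I$. By Lemma 1(c) and $\tilde D_j\le D_j$, the event $\{\tilde X_j(t)\le y\}$ has probability at least $\epsilon$. It is independent of the event $\{Z_{S\setminus j}(t)>y,\ Z_{S\setminus j}(t_I)\le0\}$. Together the two events imply $Z_S(t)>0\ge Z_S(t_I)$. By (8), the second event has probability at most $\epsilon^3/\epsilon=\delta$.

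Apply (6) to $V_S(t)$ and to $V_S(t_I)$. Removing $j$ lowers each by at most $\rho\le h$. Using (9), with probability at least $\tilde\Phi_{S\setminus j}(t,y)-3\delta$ all of the following hold:
$$Z_{S\setminus j}(t)>y,\qquad Z_{S\setminus j}(t_I)>0,\qquad V_{S\setminus j}(t)\ge u(t)-3h,\qquad V_{S\setminus j}(t_I)\ge\mu-3h.$$
The process $W=\tilde B-J_{S\setminus j}=Z_{S\setminus j}+V_{S\setminus j}$ is non-increasing on $I$. So on this event
$$W(t)>y+u(t)-3h\qquad\text{and}\qquad W(t)\ge W(t_I)>\mu-3h.$$
Average these inequalities with weights $\theta$ and $\epsilon$. Since $\epsilon\mu=4h$, we obtain $W(t)>\theta(y+u(t))+h$. Therefore
$$\mathrm E\,H_t\Big(\theta\big(y+u(t)\big)+h+J_{G\setminus j}(t)+J_{S\setminus(G\cup\{j\})}(t)\Big)\ge\tilde\Phi_{S\setminus j}(t,y)-3\delta.$$

Now apply Lemma 3 conditionally on $J_{G\setminus j}(t)$. Take the $Y$'s to be the terms of $\hat J(t)$ and the $Y'$'s to be the terms of $J_{S\setminus(G\cup\{j\})}(t)$. By (10), the hypothesis holds with $\beta=\delta+\delta/L\le2\delta$, where $\delta/L$ accounts for omitting $j$ when $j\notin G$. Each sum of squares is at most $\delta$. Together with (5), this gives
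$$\varphi_j(t,y)\ge\Phi_{S\setminus j}(t,y)-7\delta.$$

**Step 5: the value.** By Lemma 1(b), Lemma 2 and $4\sqrt{14\delta}\le15\epsilon$,
$$\sum_{j\in S}c_j\ge\sum_{j\in S}\hat\nu_j\big((\Phi_{S\setminus j}-14\delta)^+\big)\ge\theta^2(1-15\epsilon)\Pi^*-\epsilon\Pi^*\ge(1-18\epsilon)\Pi^*.\qquad■$$

### B.6. Proofs of Theorem 1 and Corollary 1

By Lemmas 4 and 5, the expected profit is at least
$$\theta^3(1-18\epsilon)\Pi^*\ge(1-21\epsilon)\Pi^*\ge(1-\eta)\Pi^*.$$

Both $M$ and $|\mathcal T|\le QR^2$ are $n^{O(1)}$. There are $n^{O(\epsilon^{-13})}$ choices of $G$, $\bar s$ and the partition. Each of the $O(\epsilon^{-3})$ blocks has $n^{O(1/\epsilon)}$ choices of $(\rho,\mu,u)$ and $n^{O(K)}$ lists, where $K=O(\bar d\epsilon^{-12})$. So there are $n^{O(\bar d\epsilon^{-15})}$ sketches.

Each value $\varphi_j(t,y)$ is a sum of at most $M^{|G|}2^K$ terms. Program (P2) is a packing program of size $n^{O(1)}$. Such programs can be solved within a factor $1-\epsilon$ in a number of arithmetic operations polynomial in their size and $1/\epsilon$ (Garg and Könemann 2007). This proves Theorem 1. With Proposition 1, it also proves the first claim of Corollary 1.

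With several segments, use one $G$ and one $\bar s$, and multiply the bound on $|G|$ by the number of segments. Each segment has its own test points and its own items 2–4 of the sketch. Impose admissibility and the first two constraints of (P2) for every segment. Let $c_j$ be the population average of the segment values.

The proofs of Lemmas 2 and 4 then apply to the averaged profit. In Lemma 5, let $G$ be the union of the segments' sets and carry out Steps 1, 3 and 4 in each segment. The exponent of the running time is multiplied by the number of segments. ■

### B.7. Proof of Corollary 2

We first reduce to finitely many prices by the standard discounting argument (see Chawla et al. 2007). In this proof $\epsilon=1/\lceil10/\eta\rceil$. Let there be $N$ items and let $\bar w$ be the largest possible value. Put $r=\max_{i,P}P\Pr(w_i\ge P)$. Then $r$ is at most the optimal revenue, and we may assume $r>0$.

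Let $\Delta=\epsilon^2r/N$. The price grid consists of $0$ and the numbers $\Delta(1+\epsilon^2)^l\le\bar w$, for $l\ge0$. It has polynomial size, because $r/\bar w$ is at least the smallest positive listed probability.

Take any prices $P$, and withhold the items priced above $\bar w$. For the other items, round $(1-\epsilon)P_i$ down to a grid price $P'_i$. Then
$$\epsilon P_i\le P_i-P'_i\le(\epsilon+\epsilon^2)P_i+\Delta.$$
Suppose a buyer chooses $A$ under $P$ and $A'$ under $P'$, with any tie-breaking. Adding her two optimality inequalities gives
$$\epsilon P(A)\le P(A)-P'(A)\le P(A')-P'(A')\le(\epsilon+\epsilon^2)P(A')+\epsilon^2r.$$
Hence $P(A')\ge(P(A)-\epsilon r)/(1+\epsilon)$, and so $P'(A')\ge(1-3\epsilon)P(A)-2\epsilon r$. Grid prices therefore retain a fraction $1-5\epsilon$ of the optimal revenue under any tie-breaking.

Make each pair of an item $i$ and a grid price $P$ a product $j$, with unit profit $kP$, and group the products by item. Let $T_j(y)=P-w_i+j\zeta$ for $y<1/k$, and $T_j(y)=+\infty$ otherwise. Let $T_0\equiv(Q+1)\zeta$. Choose $\zeta>0$ so that $(Q+1)\zeta$ is smaller than every positive gap among $0$ and the possible values of $P-w_i$. The perturbation then only breaks ties.

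This is an instance of Proposition 1(b), and we may take $\underline x=r/(2k\bar w)$. All data are rational, with polynomial length. Apply Theorem 1 with accuracy $\eta/2$, and price unoffered items above $\bar w$. Breaking ties in the seller's favor can only increase the revenue. ■

## C. Proofs of the Hardness Results

We describe rank functions by a sequence of steps with distinct increasing ranks. Units of a product that are never demanded have rank $+\infty$. All numbers have polynomial length.

### C.1. Proof of Theorem 2

We use Theorem 1 of Manurangsi (2026), whose reduction is deterministic. Under Almost-ETH, no polynomial-time algorithm, given an $N$-vertex graph and an integer $k$, distinguishes these two cases:

- the graph has a $k$-clique;
- every $k$ vertices span at most $\varrho\binom k2$ edges, where $\varrho=2^{-\sqrt{\log_2N}}$.

Fix a large constant $c\ge3$. We may assume that $k$ exceeds any given constant, since otherwise enumeration decides the instance. Put $\lambda=1/k$.

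Each vertex gives a *left* product, active with probability $\lambda$, and a *right* product, active with probability $c\lambda$, all independently. Inactive products demand nothing. Stage $j=1,\dots,N$ has four parts.

1. In turn, each active left product $i$ raises its total demand to $1-\lambda^j$ if $ij$ is an edge, and to $1-\lambda^{j+1}$ otherwise.
2. Right product $j$, if active, demands $\lambda^j$.
3. Independently, with probability $1-\lambda^{N+1}$, the outside option demands the whole capacity.
4. Right product $j$, if active, raises its demand to $1$.

After stage $N$ the outside option demands the whole capacity. Thus $B(t)\in\{0,1\}$, and Assumptions 1 and 2 hold. Left products have profit $1$. Right product $j$ has profit $\lambda^{-j-(N+1)(j-1)}$.

Consider an assortment $S$ with $s$ left products. Let $\deg(j)$ count those adjacent to $j$. For an offered right product $j$, let $\omega_j$ be the probability that it is the first active one among the offered right products. Then $\omega_j\le c/k$ and $\sum_j\omega_j\le1$.

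If some offered left product is active, the left products together earn between $1-\lambda$ and $1$. If two are active, they exhaust the capacity at once.

In part 2, right product $j$ sells only if it is the first active one, the outside option has not yet acted, and at most one offered left product is active. It then sells $\lambda^j$ if there is no such left product or that product is adjacent to $j$. Otherwise it sells $\lambda^{j+1}$. In part 4 its expected profit is at most $\lambda^{N+1-j}\omega_j\le\lambda\omega_j$. Consequently $|\Pi(S)-F(S)|\le2/k$, where
$$F(S)=1-(1-\lambda)^s+(1-\lambda)^s\sum_j\omega_j+\lambda(1-\lambda)^{s-1}\sum_j\omega_j\deg(j).$$

In the first case, offer both products of every clique vertex. Then $s=k$, $\deg(j)=k-1$ and $\sum_j\omega_j\ge1-e^{-c}$. So
$$F(S)\ge1+(1-1/k)^k(1-2e^{-c}).$$

In the second case, take any $S$. Let $J$ be the $\lceil k/c\rceil\le k/2$ offered right vertices of largest degree, or all of them if there are fewer. Then $\sum_j\omega_j\deg(j)\le\frac ck\sum_{j\in J}\deg(j)$.

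Split the offered left vertices into at most $3s/k+1$ parts of size at most $k/2$. Each part, together with $J$, lies within $k$ vertices. It therefore contributes at most $\varrho k^2$ to $\sum_{j\in J}\deg(j)$. For $s\ge1$ this gives
$$F(S)\le1+c\varrho\,(3s\lambda+1)(1-\lambda)^{s-1}\le1+4c\varrho.$$
For $s=0$ we have $F(S)\le1$.

Choose $c$ large, and then $k\le N$ large. The optimum in the first case is then at least $1+1/e$ up to an arbitrarily small error, and in the second case at most $1$ up to such an error. Since $F$ is computable in polynomial time, an algorithm with ratio $e/(e+1)+\beta$ distinguishes the cases. A randomized algorithm with that expected ratio attains $e/(e+1)+\beta/2$ with constant probability, which also suffices. ■

### C.2. Proof of Theorem 3

For every $\beta>0$, it is NP-hard to approximate the maximum independent set of a $Q$-vertex graph within $Q^{1-\beta}$ (Zuckerman 2007). Identify the vertices with the products, and put
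$$\lambda=\frac1{12Q^2},\qquad b_k=\lambda^{2(Q+1-k)},\qquad\pi_k=\lambda^k,\qquad p_k=\frac1{\pi_kb_k}.$$
Note that $p_{k+1}=\lambda p_k$.

The outside option acts first. With probability $\pi_k$ it demands $1-b_k$, and the customer has *type* $k$. With the remaining probability it demands everything. Its other units come last.

In between there are stages $k=1,\dots,Q$. In stage $k$, each neighbor $i>k$ of $k$ demands a further $b_k$, and then product $k$ demands a further $b_k$. The products are deterministic, and Assumptions 1 and 2(b) hold.

For an assortment $S$, let $I(S)$ be the set of $k\in S$ with no neighbor $i>k$ in $S$. This set is independent, and $I(S)=S$ if $S$ is independent. The contribution of type $k$ to $\Pi(S)$ has three parts.

- Each stage $l<k$ sells at most $Qb_l$ at unit profit at most $p_l$. Together these stages use at most $2Q\lambda^2b_k$ of the capacity and contribute at most $2Q\lambda$.
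- In stage $k$, product $k$ contributes between $1-2Q\lambda^2$ and $1$ if $k\in I(S)$, and nothing otherwise.
- All remaining sales are of products $i>k$. They contribute at most $\pi_kb_kp_{k+1}=\lambda$.

Summing over types gives $\big|\Pi(S)-|I(S)|\big|\le3Q^2\lambda=1/4$. Given an approximately optimal $S$, return $I(S)$, or a single vertex if $I(S)$ is empty. This approximates the maximum independent set with the same ratio up to a constant factor. Since $\beta$ is arbitrary, the theorem follows. ■
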